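# Typical Runs of the Inexact Entropic Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact entropic proximal point algorithm with descent accepts any point of the convex set

$$K_k=\varepsilon_k\text{-Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\}\cap\{f\le f(x^{k-1})\}.$$

We ask what happens when $x^k$ is uniformly distributed in $K_k$. Let $f$ be closed and convex on $\mathbb R^n$, let $h$ be a Bregman function, and let $\sum\lambda_k=\infty$. If $f$ is bounded below or $\nabla h$ is onto, then $f(x^k)\to\inf f$ almost surely, whatever the errors $\varepsilon_k>0$. For each such $h$, the iterates converge almost surely on all solvable problems if and only if $\sum\lambda_k\varepsilon_k<\infty$, whereas convergence of all runs requires $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$. If $h$ is locally strongly convex, the same threshold is exact on each problem that has several solutions, all in the open zone of $h$.

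**Keywords:** Convex optimization, Bregman function, Inexact proximal point algorithm, Almost sure convergence.

## 1. Introduction

Consider the convex problem

$$(P):\quad \min\{f(x),\ x\in\mathbb R^n\},$$

where $f$ belongs to the set $\Gamma_0(\mathbb R^n)$ of proper, lower semicontinuous convex functions. Rockafellar [16] and Auslender [1] studied proximal methods for $(P)$ in which the subproblems are solved approximately. Eckstein [7] and Chen and Teboulle [3] analysed the exact method with a Bregman distance $D_h$ in place of the squared norm. Kabbadj [9] combined the two ideas and added a descent condition:

$$x^k\in\varepsilon_k\text{-Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\},\qquad f(x^k)\le f(x^{k-1}).$$

The convergence theorem of [9] for the iterates assumes $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$, a bounded sequence, and a strongly convex $C^2$ kernel $h$ with $D_h$ jointly convex. The square root is absent from the results of Kiwiel [11] and of Yang and Toh [17], but their stopping rules are different and ask for an approximate subgradient of $f$ as a certificate.

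The rule above offers a compact convex set of choices at each step, and the known results guard against the worst choice. We ask: *which errors does a typical choice tolerate?* We take "typical" to mean uniformly distributed, and we assume that $f$ is bounded below or that $\nabla h$ is onto. The answer has three parts.

- If $\sum\lambda_k=\infty$, almost every run is minimizing, with no condition on the errors (Theorem 4.4). If the steps are bounded below and the distance $D_h$ from a solution is bounded on the initial level set, accuracy $\eta$ is reached in $O(n/\eta)$ expected iterations, uniformly in the errors (Theorem 4.5).
- If $\sum\lambda_k=\infty$ and $h$ is any Bregman function, $\sum\lambda_k\varepsilon_k<\infty$ is necessary and sufficient for almost sure convergence on all solvable problems. For locally strongly convex $h$ this is a zero–one law on each problem that has several solutions, all in the open zone (Corollary 4.13).
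- If $D_h$ is jointly convex, the positive results also hold for a deterministic choice, the centroid (Corollary 4.8).

These errors are not centred noise: their mean can be of order $\sqrt{\lambda_k\varepsilon_k}$, as for the indicator of a half-line at its endpoint.

The closest earlier work is of two kinds. With $\varepsilon_k=\infty$ the random method is the pure adaptive search of Patel, Smith and Zabinsky [13], whose iteration count on bounded convex programs is linear in $n$. On the other hand, Gibbs averages that approximate the Euclidean proximal map are studied in [4, 6, 12]. In [4, 6] the error of each step is bounded in norm, which brings in the square root of the temperature. At fixed temperature, [12] obtains stationary points of a smoothed objective.

Proposition 4.2(a) below is a form of the integration by parts for log-concave laws, which appears in optimization in [5, 10]. The step that removes the errors altogether is its weighted version, Proposition 4.2(b), which uses the descent condition.

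We use the following notation.

1. $\operatorname{aff}C$ and $\operatorname{ri}C$ are the affine hull and the relative interior of $C$.
2. $\varepsilon\text{-Argmin}\,f=\{x: f(x)\le\inf f+\varepsilon\}$, $s_+=\max\{s,0\}$ and $s_-=(-s)_+$.
3. The uniform law on a compact convex set $K$ is the normalized Lebesgue measure of $\operatorname{aff}K$ restricted to $K$.
4. $\mathbb E_k$ is the conditional expectation given the past up to time $k-1$.

## 2. Preliminaries

Let $S\subset\mathbb R^n$ be nonempty, open and convex, and let $h:\overline S\to\mathbb R$. For $x\in\overline S$ and $y\in S$ put

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

We use the following hypotheses.

$H_1$: $h$ is of class $C^1$ on $S$.

$H_2$: $h$ is strictly convex and continuous on $\overline S$.

$H_3$: the set $\{y\in S: D_h(x,y)\le r\}$ is bounded for all $x\in\overline S$ and $r\ge0$.

$H_4$: $D_h(p,y^k)\to0$ whenever $y^k\in S$ and $y^k\to p\in\overline S$.

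As in [9], $A(S)$ is the class of functions satisfying $H_1$ and $H_2$. Every Bregman function with zone $S$ satisfies $H_1$–$H_4$, and so does every member of the class $C(S)$ of [9].

**Lemma 2.1 ([3]).** *For $h\in A(S)$, $u\in\overline S$ and $x,z\in S$,*
$$D_h(u,x)+D_h(x,z)-D_h(u,z)=\langle\nabla h(x)-\nabla h(z),x-u\rangle .$$

The next lemma is classical. Its second part is a weak form of Berwald's inequality [2].

**Lemma 2.2.** *Let $X$ be uniform on a compact convex set $K\subset\mathbb R^n$, and let $\varphi\ge0$ be concave and bounded on $K$. Then:*

(a) $\mathbb E\varphi(X)\ge\sup_K\varphi/(n+1)$;

(b) $\mathbb E\varphi(X)^2\le2(\mathbb E\varphi(X))^2$.

*Proof.* (a) For $q\in K$ and $0<t<1$ we have $\varphi\ge t\varphi(q)$ on $tq+(1-t)K$. This set has probability at least $(1-t)^n$. Integrate in $t$.

(b) By the Brunn–Minkowski inequality, $\pi(t)=\mathbb P(\varphi(X)\ge t)$ is log-concave, and $\pi(0)=1$. Hence $\pi(s+t)\le\pi(s)\pi(t)$. Integrate over $s,t\ge0$. $\square$

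**Lemma 2.3 (Robbins and Siegmund [14]).** *Let $Z_k\ge0$ be finite and adapted, and let $b_k,c_k,d_k\ge0$ be finite and determined at time $k-1$. Suppose that*
$$\mathbb E_kZ_k+d_k\le(1+b_k)Z_{k-1}+c_k .$$
*Then, almost surely on $\{\sum b_k<\infty,\ \sum c_k<\infty\}$, the sequence $Z_k$ has a finite limit and $\sum d_k<\infty$.*

## 3. Inexact Entropic Proximal Point Algorithm

Let $\lambda_k>0$ and $\varepsilon_k>0$ be given sequences, and put $\delta_k=\lambda_k\varepsilon_k$. A *run* is a sequence in $S$ that satisfies

$$P(1):\quad\begin{cases}x^0\in S\cap\operatorname{dom}f,\\[2pt] x^k\in K_k:=\varepsilon_k\text{-Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\}\cap\{f\le f(x^{k-1})\}.\end{cases}$$

We recall the following result for comparison only.

**Theorem 3.1 ([9, Theorems 4.5 and 4.9]).** *Let $h\in C(S)$, $\operatorname{Im}\nabla h=\mathbb R^n$, $\overline{\operatorname{dom}f}\subset S$, $\inf\lambda_k>0$ and $\varepsilon_k\to0$.*

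(a) *Every bounded run satisfies $f(x^k)\to\inf f$.*

(b) *If also $\sum\sqrt{\delta_k}<\infty$, $h$ is $C^2$ and strongly convex, and $D_h$ is jointly convex, then every bounded run converges to a solution.*

**Remark 3.2.** Two elementary obstructions limit any statement about all runs.

(1) If $\varepsilon_k\ge f(x^0)-\inf f$ for all $k$, the constant sequence is a run.

(2) Let $h\in A(S)$, let $f$ be the indicator of a nondegenerate segment of $S$, and let $\sum\sqrt{\delta_k}=\infty$. Identify the segment with $[0,1]$, and let $\theta$ be the derivative of $h$ along it. Choose for $x^k$ the right endpoint of $K_k$. As long as $x^k<1$,
$$\delta_k=D_h(x^k,x^{k-1})\le(x^k-x^{k-1})(\theta(x^k)-\theta(x^{k-1})).$$
By the Cauchy–Schwarz inequality, the sum of $\sqrt{\delta_k}$ over these steps is at most $\sqrt{\theta(1)-\theta(0)}$. So the run reaches $1$ in finite time. It can then return to $0$ in the same way, and so on. Thus some run diverges, whatever the kernel.

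## 4. Random Inexact Entropic Proximal Point Algorithm

Throughout this section we assume:

(A): $h\in A(S)$, $f\in\Gamma_0(\mathbb R^n)$, $\operatorname{dom}f\subset\overline S$ and $x^0\in S\cap\operatorname{dom}f$.

(B): $\operatorname{Im}\nabla h=\mathbb R^n$, or $\inf f>-\infty$.

We study the algorithm

$$P(2):\quad\text{given the past, } x^k \text{ is uniformly distributed in } K_k .$$

We first examine one step. Fix $z\in S\cap\operatorname{dom}f$ and $\lambda,\varepsilon>0$. Put $\delta=\lambda\varepsilon$ and

$$F=\lambda f+D_h(\cdot,z),\qquad w=\delta+\inf F-F,\qquad g=f(z)-f,$$

$$L=\{g\ge0\},\qquad K=\{x\in L: w(x)\ge0\}.$$

The functions $w$ and $g$ are finite and concave on $L$. They are the slacks in the two conditions that define $K$. Let $X$ be uniform on $K$, and write $\mathbb Ew$ for $\mathbb Ew(X)$, and similarly for other functions. The following lemma shows that $P(2)$ is well defined.

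**Lemma 4.1.** *The function $F$ has a unique minimizer $y$, and $y\in K$. The set $K$ is compact and convex, with $\operatorname{aff}K=\operatorname{aff}L$ and $\operatorname{ri}K\subset S$. Moreover,*
$$w(u)\ge\delta-D_h(u,z)\quad\text{whenever } f(u)\le f(y).\tag{1}$$

*Proof.* Take an affine minorant of $f$ with slope $v$, where $v=0$ if $f$ is bounded below. By (B) there is $z'\in S$ with $\nabla h(z')=\nabla h(z)-\lambda v$. Then $F-D_h(\cdot,z')$ is bounded below. The closed convex function $D_h(\cdot,z')$ has a unique minimizer, so its level sets are compact [15, Corollary 8.7.1]. Hence the level sets of $F$ are compact, and $y$ exists. It is unique by $H_2$.

Since $\lambda f(y)\le F(y)\le F(z)=\lambda f(z)$, we have $y\in K$. Since $w(y)=\delta>0$, every segment from $y$ to a point of $L$ starts in $K$. Thus $\operatorname{aff}K=\operatorname{aff}L$. As $L\subset\overline S$ contains $z\in S$, we get $\operatorname{ri}K\subset\operatorname{ri}L\subset S$.

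Finally, $f(u)\le f(y)$ implies $F(u)-F(y)\le D_h(u,z)$, which is (1). $\square$

**Proposition 4.2.** *For every $u\in L$:*

(a) $\mathbb E\big[D_h(u,X)+\lambda(f(X)-f(u))\big]\le D_h(u,z)+n\,\mathbb Ew$;

(b) $g(u)\,\mathbb Ew+w(u)\,\mathbb Eg\le(n+2)\,\mathbb E[wg]$.

*Proof.* For $0<t<1$ put $X_t=(1-t)X+tu\in L$. Let $\psi\ge0$ be a measurable function on $L$ that vanishes outside $K$. A change of variables in $\operatorname{aff}L$ gives
$$\mathbb E\psi(X_t)\le(1-t)^{-n}\,\mathbb E\psi(X).\tag{2}$$

(a) Take $\psi=w_+$ in (2). Since $w\le w_+$, we obtain
$$\mathbb E\,\frac{w(X_t)-w(X)}t\le\frac{(1-t)^{-n}-1}{t}\,\mathbb Ew .$$
By concavity, the quotient on the left is at least $w(u)-\delta$, and it increases to the directional derivative $w'(X;u-X)$ as $t\downarrow0$. Monotone convergence gives $\mathbb E\,w'(X;u-X)\le n\,\mathbb Ew$.

For $x\in L\cap S$, the convexity of $f$ and Lemma 2.1 give
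$$\begin{aligned}w'(x;u-x)&\ge\lambda(f(x)-f(u))+\langle\nabla h(x)-\nabla h(z),x-u\rangle\\&\ge\lambda(f(x)-f(u))+D_h(u,x)-D_h(u,z).\end{aligned}\tag{3}$$
Since $X\in S$ almost surely and $f$ is bounded on $K$, (a) follows.

(b) Take $\psi=w_+g$. By concavity,
$$\psi(X_t)\ge\big((1-t)w(X)+tw(u)\big)\big((1-t)g(X)+tg(u)\big).$$
This also holds when the first factor is negative, because the second is nonnegative. Hence (2) yields
$$(1-t)^2\,\mathbb E[wg]+t(1-t)\big(g(u)\mathbb Ew+w(u)\mathbb Eg\big)+t^2w(u)g(u)\le(1-t)^{-n}\,\mathbb E[wg].$$
The two sides agree at $t=0$. Comparing their derivatives there gives (b). $\square$

The error $\varepsilon$ does not appear in the next statement. It says that a step which makes little progress in $f$ almost satisfies, on average, the Fejér inequality of the exact method.

**Corollary 4.3.** *Let $u\in\operatorname{dom}f$ satisfy $\Delta:=f(z)-f(u)>0$, and put $\gamma=\mathbb Eg/\Delta$. If $\gamma\le\frac1{4(n+1)}$, then*
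$$\mathbb ED_h(u,X)+\lambda(1-\gamma)\Delta\le(1+2n\gamma)\,D_h(u,z).$$

*Proof.* Put $V=D_h(u,z)$ and $m=\mathbb Ew$. Lemma 2.2(a) gives $g(y)\le(n+1)\gamma\Delta<\Delta$, so $f(u)<f(y)$ and (1) applies. Proposition 4.2(b) then gives
$$\Delta m+(\delta-V)\,\mathbb Eg\le(n+2)\,\mathbb E[wg].$$
We have $\mathbb E[wg]\le\delta\,\mathbb Eg$. By the Cauchy–Schwarz inequality and Lemma 2.2(b), we also have $\mathbb E[wg]\le2m\,\mathbb Eg$. Using the first bound once and the second $n+1$ times, we get
$$\Delta m\le\big(V+2(n+1)m\big)\,\mathbb Eg .$$
Thus $m\le\gamma V+m/2$, that is, $m\le2\gamma V$. Insert this in Proposition 4.2(a), noting that $\mathbb Ef(X)-f(u)=(1-\gamma)\Delta$. $\square$

From now on $\{x^k\}$ is generated by $P(2)$. The objects $g_k$, $L_k$, $y^k$ are those of the step from $z=x^{k-1}$. For a fixed $u\in\operatorname{dom}f$ we write
$$V_k=D_h(u,x^k),\qquad\Delta_k=(f(x^k)-f(u))_+,\qquad\gamma_k=\mathbb E_kg_k(x^k)/\Delta_{k-1},$$
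with $\gamma_k=0$ if $\Delta_{k-1}=0$.

**Theorem 4.4.** *If $\sum\lambda_k=\infty$, then $f(x^k)\to\inf f$ almost surely, for every sequence of errors $\varepsilon_k>0$.*

*Proof.* Fix $u\in\operatorname{dom}f$. We have $\Delta_{k-1}-\Delta_k=\min\{g_k(x^k),\Delta_{k-1}\}$, which is a nonnegative concave function of $x^k\in K_k$. By Lemma 2.2(a),
$$\mathbb E_k(\Delta_{k-1}-\Delta_k)\ge\frac{\Delta_{k-1}\min\{\gamma_k,1\}}{n+1}.$$
Hence $\mathbb E\sum_k\Delta_{k-1}\min\{\gamma_k,1\}\le(n+1)\Delta_0$. It follows that $\sum\gamma_k<\infty$ almost surely on the event $\Omega_u=\{\lim\Delta_k>0\}$.

Fix $N$. For $k\ge N$, let $A_k$ be the event that $\Delta_{j-1}>0$ and $\gamma_j\le\frac1{4(n+1)}$ for all $N<j\le k$. These events decrease, and $A_k$ is determined at time $k-1$. By Corollary 4.3, the variables $Z_k=1_{A_k}V_k$ satisfy, for $k>N$,
$$\mathbb E_kZ_k+\tfrac12\lambda_k\Delta_{k-1}1_{A_k}\le(1+2n\gamma_k)Z_{k-1}.$$
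By Lemma 2.3, $\sum_{k>N}\lambda_k\Delta_{k-1}1_{A_k}<\infty$ almost surely on $\Omega_u$.

For almost every point of $\Omega_u$ there is an $N$ for which all the $A_k$ occur. At such a point we obtain $\sum\lambda_k<\infty$, a contradiction. So $\mathbb P(\Omega_u)=0$. Let $u$ run through a minimizing sequence of $f$. $\square$

**Theorem 4.5.** *We assume:*

(1) $\lambda_k\ge\underline\lambda>0$;

(2) *$u\in\operatorname{Argmin}f$ and $R:=\sup\{D_h(u,x):x\in S,\ f(x)\le f(x^0)\}<\infty$.*

*Let $0<\eta<f(x^0)-\min f$, and let $\tau$ be the first $k$ with $f(x^k)\le\min f+\eta$. Then, for every sequence of errors $\varepsilon_k>0$,*
$$\mathbb E\tau\le(16n+18)\,\frac{R}{\underline\lambda\,\eta}+8(n+1)\left\lceil\log_2\frac{f(x^0)-\min f}{\eta}\right\rceil .$$

*Proof.* Fix $a>0$, and let $I_k$ be the indicator of $\{a<\Delta_{k-1}\le2a\}$. When $I_k=1$ we have
$$\underline\lambda a\le V_{k-1}-\mathbb E_kV_k+4(n+1)\gamma_k(R+\underline\lambda a).\tag{4}$$
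Indeed, if $\gamma_k\le\frac1{4(n+1)}$, this follows from Corollary 4.3 and $V_{k-1}\le R$. Otherwise it follows from $V_{k-1}-\mathbb E_kV_k\ge-R$.

The indices with $I_k=1$ are consecutive, since $\Delta_k$ is nonincreasing. Telescoping gives, for every $N$,
$$\sum_{k\le N}I_k(V_{k-1}-V_k)\le R,\qquad\mathbb E\sum_{k\le N}I_k\gamma_k\le\frac1a\,\mathbb E\sum_{k\le N}I_k(\Delta_{k-1}-\Delta_k)\le2 .$$
Multiply (4) by $I_k$, sum, and take expectations:
$$\mathbb E\sum_kI_k\le(8n+9)\frac R{\underline\lambda a}+8(n+1).$$
Now $\tau$ is the number of $k\ge1$ with $\Delta_{k-1}>\eta$. Add the last bound over $a=2^j\eta$ for $0\le j<\lceil\log_2(\Delta_0/\eta)\rceil$. $\square$

**Remark 4.6.** (1) Both proofs remain valid if $\varepsilon_k$ is any positive measurable function of the past.

(2) The descent condition is essential. Take $f(x)=h(x)=x^2/2$ and $\lambda_k=\varepsilon_k=1$. Without that condition, $x^k$ is uniform on $[x^{k-1}/2-1,\,x^{k-1}/2+1]$, so almost surely $|x^k|\ge1/2$ infinitely often.

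(3) Linear dependence on $n$ cannot be avoided. Take $h=\frac12\|\cdot\|^2$, and let $f(x)=\sum x_i$ on $\mathbb R^n_+$ and $f=+\infty$ elsewhere. Let $f(x^0)=1$, $\eta\le1/2$, $\lambda_k=1/\eta$ and $\varepsilon_k=2$. Then $K_k=L_k$, which is the situation of [13]. The variables $n\ln(f(x^{k-1})/f(x^k))$ are independent standard exponentials, so $\mathbb E\tau=1+n\ln(1/\eta)$. Since $R=1/2$, this matches Theorem 4.5 up to an absolute constant.

We now turn to the iterates. In the next theorem the solutions may lie on the boundary of $S$.

**Theorem 4.7.** *Let $\operatorname{Argmin}f\ne\emptyset$.*

(a) *For every $u\in\operatorname{Argmin}f$,*
$$\mathbb Ef(x^k)-\min f\le\frac{D_h(u,x^0)+n\sum_{j\le k}\lambda_j\varepsilon_j}{\sum_{j\le k}\lambda_j}.$$

(b) *If $h$ satisfies $H_3$ and $H_4$, $\sum\lambda_k=\infty$ and $\sum\lambda_k\varepsilon_k<\infty$, then almost surely $x^k$ converges to a point of $\operatorname{Argmin}f$.*

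*Proof.* A solution $u$ belongs to every $L_k$, and $w\le\delta$. So Proposition 4.2(a) gives
$$\mathbb E_kV_k+\lambda_k\mathbb E_k\Delta_k\le V_{k-1}+n\delta_k.\tag{5}$$

(a) Take expectations in (5), sum, and use the monotonicity of $\Delta_k$.

(b) By (5) and Lemma 2.3, $D_h(u,x^k)$ has a finite limit almost surely for each fixed solution $u$. Apply this to finitely many solutions that affinely span $\operatorname{Argmin}f$. The function $u\mapsto D_h(u,x)-h(u)$ is affine. Therefore, almost surely, $D_h(u,x^k)$ converges for all solutions $u$ simultaneously.

Fix such a run for which, in addition, $f(x^k)\to\min f$. It is bounded by $H_3$, and its cluster points are solutions by lower semicontinuity. Let $p$ and $q$ be cluster points. By $H_4$, the convergent sequences $D_h(p,x^k)$ and $D_h(q,x^k)$ both tend to $0$. Now
$$\frac{h(p)+h(q)}2-h\Big(\frac{p+q}2\Big)=\frac{D_h(p,x^k)+D_h(q,x^k)}2-D_h\Big(\frac{p+q}2,x^k\Big).$$
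So the left side is at most $0$, and $p=q$ by $H_2$. $\square$

**Corollary 4.8.** *Suppose that $D_h(u,\cdot)$ is convex on $S$ for every $u\in\overline S$, as happens when $D_h$ is jointly convex. Then Theorems 4.4, 4.5 and 4.7 hold, under their respective hypotheses, for the deterministic run in which $x^k$ is the centroid of $K_k$.*

*Proof.* The centroid lies in $\operatorname{ri}K_k\subset S$. Define $\gamma_k$, as before, by the uniform law on $K_k$. The three proofs use only upper bounds on the means of the convex functions $D_h(u,\cdot)$, $f$ and $(f-f(u))_+$. By Jensen's inequality, these bounds hold for their values at the centroid. $\square$

It remains to prove that the condition $\sum\delta_k<\infty$ is necessary.

**Lemma 4.9.** *Put $r_k=\max_{x\in K_k}\|x-x^{k-1}\|$. Almost surely, if $\{x^k\}$ converges then $r_k\to0$.*

*Proof.* Let the maximum be attained at $q$. The set $q+\frac14(K_k-q)\subset K_k$ lies within distance $r_k/2$ of $q$. Hence $\|x^k-x^{k-1}\|\ge r_k/2$ with conditional probability at least $4^{-n}$. Fix a rational $\eta>0$. By the conditional Borel–Cantelli lemma, almost surely, if $r_k>\eta$ infinitely often then $\|x^k-x^{k-1}\|>\eta/2$ infinitely often. $\square$

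The next proof compares two independent runs, in the manner of Glimm's quadratic interaction functional [8].

**Theorem 4.10.** *Let $f$ be the indicator of a nondegenerate closed segment contained in $S$. If $\sum\lambda_k\varepsilon_k=\infty$, then $\{x^k\}$ diverges almost surely.*

*Proof.* Identify the segment with $[0,1]$. Let $\theta$ be the derivative of $h$ along it, which is continuous and increasing. A step from $z$ is uniform on
$$K=[a,b]=\{t\in[0,1]:D_h(t,z)\le\delta\}.$$
Put $\ell=b-a$, $K^-=[a,z]$ and $K^+=[z,b]$. If $b<1$, then $D_h(b,z)=\delta$. Since $\partial_tD_h(t,z)=\theta(t)-\theta(z)$, in that case
$$\mathbb E\theta(X)-\theta(z)=\frac{\delta-D_h(a,z)}{\ell}\ge0.\tag{6}$$

Consider independent steps $X,X'$ from points $z\le z'$, with the same $\delta$ and with $b,b'<1$. The function $D_h(t,\cdot)$ increases as its argument moves away from $t$, so $a\le a'$ and $b\le b'$. Put
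$$G=\mathbb E\max\{\theta(X),\theta(X')\}-\max\{\theta(z),\theta(z')\}.$$
Writing the maximum as $\theta(X')+(\theta(X)-\theta(X'))_+$ and using (6), we get
$$G=\frac{\delta-D_h(a',z')}{\ell'}+\int_0^1\mathbb P(X'<t<X)\,d\theta(t).$$
Both terms are nonnegative. For $a'\le t\le b$ the integrand equals $(t-a')(b-t)/(\ell\ell')$. Integration by parts gives
$$\int_{a'}^{z'}(t-a')\,d\theta(t)=D_h(a',z'),\qquad\int_z^b(b-t)\,d\theta(t)=D_h(b,z)=\delta .$$

If $z'\le b$, restrict the integral in $G$ to $[a',z']$ and use $b-z'\le\ell$. This gives $G\ge\delta(b-z')/(\ell\ell')$. If $a'\le z$, restrict it to $[z,b]$. This gives $G\ge\delta(z-a')/(\ell\ell')$. In all cases, therefore,
$$G\ge\frac{\delta}{2\ell\ell'}\big(|K^+\cap K'^+|+|K^-\cap K'^-|\big),\tag{7}$$
where $|\cdot|$ denotes length. This inequality is symmetric in the two steps.

Fix $N$ and let $T=\inf\{k>N:1\in K_k\}$. The event $\{T>k\}$ is determined at time $k-1$. By (6), the process $\Theta_k=\theta(x^{\min\{k,T-1\}})$, $k\ge N$, is a bounded submartingale. Let $\Theta'_k$ come from an independent copy of the run. Then $M_k=\max\{\Theta_k,\Theta'_k\}$ is a submartingale, and (7) bounds its conditional increment from below when $T,T'>k$. Put
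$$\mu_k^\pm(t)=\mathbb E\big[1_{\{T>k\}}\,1_{K_k^\pm}(t)/|K_k|\big],\qquad\text{so that}\qquad\int_0^1(\mu_k^++\mu_k^-)\,dt=\mathbb P(T>k).$$
By independence and the Cauchy–Schwarz inequality,
$$\mathbb EM_k-\mathbb EM_{k-1}\ge\frac{\delta_k}2\int_0^1\big((\mu_k^+)^2+(\mu_k^-)^2\big)\,dt\ge\frac{\delta_k}4\,\mathbb P(T>k)^2 .$$
As $M_k$ is bounded and $\sum\delta_k=\infty$, we conclude that $T<\infty$ almost surely.

Since $N$ is arbitrary, almost surely $1\in K_k$ infinitely often. By symmetry the same holds for $0$. Lemma 4.9 now excludes convergence. $\square$

For a general objective we need a lower bound on the fluctuations of $D_h(u,\cdot)$ in one step.

**Lemma 4.11.** *Let $u\in\operatorname{Argmin}f$. Let $B\subset S$ be a closed ball, and let $\rho,\alpha>0$ be such that, for all $x,x'\in B$,*
$$\rho\le\|x-u\|\le2\rho,\qquad\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\ge\alpha\|x-x'\|^2 .$$
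*There are $\beta,\bar\delta>0$, depending only on $n,\rho,\alpha$, with the following property. If $z\in B$, $K\subset B$ and $\delta\le\bar\delta$, then $\xi=D_h(u,X)-D_h(u,z)$ satisfies*
$$\mathbb Ee^{-\beta\xi}\ge1+\delta .$$

*Proof.* Use polar coordinates centred at $u$ in $\operatorname{aff}L$, whose dimension $d$ is at least $1$. Condition on the direction $e$ of $X-u$. Then $X=u+re$, where $r$ ranges over an interval $[a,b]\subset[\rho,2\rho]$ of length $\ell>0$. The density of $r$ is proportional to $r^{d-1}$, and hence is at least $2^{1-n}/\ell$. Regard $w$ and $\xi$ as functions of $r$, and let $W=\max_{[a,b]}w$.

The segment from $u$ to $u+be$ lies in $L$. So $w$ is finite and concave on $[0,b]$, and negative on $[0,a)$. It follows that $w(a)=0$. By (3), $\xi(r)\le-rw'(r)$ for almost every $r\in[a,b]$. Therefore
$$\int_a^b|\xi|\,dr\ge\rho\int_a^b(w')_+\,dr=\rho W .$$

For $a\le r<s\le b$, Lemma 2.1 gives
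$$\xi(s)-\xi(r)\ge\langle\nabla h(u+se)-\nabla h(u+re),re\rangle\ge\alpha\rho(s-r).$$
Pairing $r$ with $r+\ell/2$, we obtain
$$\int_a^b|\xi|\,dr\ge\alpha\rho\ell^2/4 .$$

The geometric mean of the two bounds gives $\mathbb E\big[\,|\xi|\mid e\,\big]\ge2^{-n}\rho\sqrt{\alpha W}$. Since $W\ge w(X)$, Lemma 2.2(a) applied to $\sqrt w$ yields
$$\mathbb E|\xi|\ge\frac{2^{-n}\rho\sqrt{\alpha\delta}}{n+1}=:4c\sqrt\delta .$$
Proposition 4.2(a) gives $\mathbb E\xi\le n\delta$. For $\delta\le\bar\delta:=(2c/n)^2$ it follows that
$$\mathbb E\xi_-=\tfrac12(\mathbb E|\xi|-\mathbb E\xi)\ge c\sqrt\delta .$$
Finally, the inequality $e^{-s}\ge1-s+s_-^2/2$ gives
$$\mathbb Ee^{-\beta\xi}\ge1+\big(\beta^2c^2/2-\beta n\big)\delta .$$
Choose $\beta$ so large that the bracket is at least $1$. $\square$

**Theorem 4.12.** *We assume:*

(1) *$h$ is strongly convex on every closed ball contained in $S$;*

(2) *$\operatorname{Argmin}f$ contains at least two points;*

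(3) $\sum\lambda_k\varepsilon_k=\infty$.

*Then the probability that $\{x^k\}$ converges to a point of $S$ is zero.*

*Proof.* Fix two distinct solutions. Every point of $S$ lies in the interior of a ball $B$, with rational centre and radius, that satisfies the hypotheses of Lemma 4.11 for one of these solutions, say $u$. It therefore suffices to exclude convergence to an interior point of one such $B$. Put $R_B=\max_BD_h(u,\cdot)$.

On this event, Lemma 4.9 shows that almost surely $\operatorname{diam}K_k\to0$, and that $x^{k-1}\in B$ and $K_k\subset B$ for large $k$. For such $k$, (1) and concavity show that $K_k$ contains both $y^k$ and $y^k+t(u-y^k)$, where $t=\min\{1,\delta_k/R_B\}$. Hence $\operatorname{diam}K_k\ge\rho\min\{1,\delta_k/R_B\}$, and so $\delta_k\to0$.

Fix $N$. Let $A_k$ be the event that $x^{j-1}\in B$, $K_j\subset B$ and $\delta_j\le\bar\delta$ for all $N<j\le k$. By the previous paragraph, it is enough to show that $\mathbb P(\bigcap_kA_k)=0$.

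Put $Y_k=e^{-\beta V_k}\in(0,1]$. The event $A_k$ is determined at time $k-1$, and on it Lemma 4.11 gives
$$\mathbb E_kY_k-Y_{k-1}\ge e^{-\beta R_B}\delta_k .$$
The events $A_k$ decrease, so the partial sums of $\sum_{k>N}1_{A_k}(Y_k-Y_{k-1})$ telescope and are at most $1$. Thus
$$\sum_{k>N}\delta_k\,\mathbb P(A_k)\le e^{\beta R_B},$$
and hypothesis (3) forces $\mathbb P(A_k)\to0$. $\square$

**Corollary 4.13.** *Let $h$ satisfy $H_1$–$H_4$, and let $\sum\lambda_k=\infty$.*

(a) *The sequence generated by $P(2)$ converges almost surely for all $f$ and $x^0$ satisfying* (A) *with $\operatorname{Argmin}f\ne\emptyset$ if and only if $\sum\lambda_k\varepsilon_k<\infty$.*

(b) *Let $h$ be strongly convex on the closed balls of $S$, and let $\operatorname{Argmin}f\subset S$ contain at least two points. Then the probability of convergence is $1$ if $\sum\lambda_k\varepsilon_k<\infty$, and $0$ otherwise.*

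(c) *If $f$ has exactly one minimizer, then $x^k$ converges to it almost surely, whatever the errors.*

*Proof.* Part (a) follows from Theorems 4.7 and 4.10. By Theorem 4.4, almost surely every cluster point of the run is a solution. So (b) follows from Theorems 4.7 and 4.12. In (c) the level sets of $f$ are compact [15, Corollary 8.7.1], so the run is bounded and has only one possible cluster point. $\square$

## 5. Conclusion

The runs of Remark 3.2 are exceptional. For typical runs, the descent condition of [9] replaces every error condition as far as the values are concerned. For the iterates, the threshold is $\sum\lambda_k\varepsilon_k<\infty$, and it is the same for all Bregman functions. These statements describe the set of admissible runs, and we make no claim about the cost of sampling from $K_k$. In particular, when $\sum\lambda_k=\infty$:

- If $h=\frac12\|\cdot\|^2$, then $P(2)$ is Auslender's method with descent and uniform selection. Corollary 4.13(b) applies to every $f$ with more than one minimizer.
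- If $h(x)=\sum x_i\ln x_i$ on $\mathbb R^n_+$ and $\sum\lambda_k\varepsilon_k<\infty$, then almost every run, and also the centroid run, converges on each solvable problem satisfying (A), even when the solutions lie on the boundary.

Two questions are left open. We do not know whether local strong convexity can be removed from Theorem 4.12 for general $f$. Nor do we know whether the factor $n$ is needed in the first term of Theorem 4.5.
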